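\documentclass{amsart}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{conclusion}{Conclusion}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title[Exact rate for the spacings process]{A Short Proof of the Exact Rate of
the Pyke--Shorack Approximation for the Spacings Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Lo gives the almost sure upper limit of the error in the
Pyke--Shorack approximation of the empirical process of $N$ non-overlapping
uniform $k$-spacings, on the scale $N^{-1/4}(\log N)^{1/2}(2\log\log N)^{1/4}$,
when $k$ is fixed or $k\to+\infty$ with $k=N^{o(1)}$. We give a short proof. A
concavity property treats all $k$ at once, and no result on oscillation moduli is
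quoted. The theorem holds for the usual version of the process, built on one
exponential sequence, when $k$ is non-decreasing in $N$, and for a suitable
version otherwise. An example shows that this distinction is needed. For another
coupling, the same estimates give the almost sure rate $N^{-1/4}(\log N)^{1/2}$
whenever $k\le N^{1/3}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Write
$U_{1,n}\le\dots\le U_{n,n}$ for the first $n$ of them in increasing order, and
put $U_{0,n}=0$, $U_{n+1,n}=1$. For a step $k\ge1$, consider the spacings
\[
D^k_{i,n}=U_{ik,n}-U_{(i-1)k,n},\qquad 1\le i\le N=[(n+1)/k],
\]
and their empirical process
\[
\beta_N(x)=N^{1/2}\bigl\{N^{-1}\#\{i\le N:\ NkD^k_{i,n}\le x\}-H_k(x)\bigr\},
\qquad x\ge0,
\]
where $H_k(x)=\int_0^x t^{k-1}e^{-t}\,dt/(k-1)!$. We take $N$ as the index, so that
$k=k(N)$ and $n=n(N)$, and we set
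\[
\ell_N=(2\log\log N)^{1/2},\qquad r_N=N^{-1/4}(\log N)^{1/2},\qquad
a_N=r_N\ell_N^{1/2}.
\]
Following Pyke \cite{Pyke} and Shorack \cite{Sh72}, one approximates $\beta_N$ by
writing the spacings as gamma variables divided by a random total. Three results
on this method concern us.

\medskip
\noindent (i) For fixed $k$, Aly, Beirlant and Horv\'ath \cite{ABH} obtained the
almost sure rate $N^{-1/4}(\log N)^{3/4}$. As reported in \cite{Lo}, Aly improved
it to $a_N$ for a version of $\beta_N$.

\medskip
\noindent (ii) Lo \cite[Theorem 3]{Lo} found the exact upper limit of the error
divided by $a_N$, both for fixed $k$ and for $k\to+\infty$ with $k=N^{o(1)}$.

\medskip
\noindent (iii) For fixed $k$, Bouzebda and Nessigha \cite[Theorem 2.13(b)]{BN}
determined the error in probability, on the scale $r_N$. Related results for $k=1$
are in \cite{BDEM}.

\medskip
The purpose of this note is a simpler proof of (ii). As in \cite{Lo}, the error
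is reduced to an increment of a uniform empirical process under a small random
shift, and a large increment is sought where the shift is nearly maximal. This
plan is familiar from the Bahadur--Kiefer theorem \cite{Kiefer,Sh82,DM,Einmahl}.
In \cite{Lo} it is carried out in a shrinking window tuned to $k$ and $N$, with a
local expansion of the gamma density, and both bounds rely on estimates from inside
the proofs of Stute \cite{Stute}, some of which have to be adapted.

We use instead the fact that the profile of the shift is \emph{concave} on the
uniform scale. It is therefore within a factor $1-\varepsilon$ of its maximum on
an interval of length $\varepsilon$, whatever $k$ is. In such an interval, the
Brownian bridge that defines the approximation supplies the large increment. The
upper bound is Bernstein's inequality on two grids. Stute's results,
Poissonization and the local expansion are no longer needed. The outside tools are
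Bernstein's inequality, the Koml\'os--Major--Tusn\'ady couplings and the classical
law of the iterated logarithm.

Section 2 and the Appendix contain the proof. Section 3 deduces from the same
estimates a stronger form of Lo's companion bound \cite[Theorem 4]{Lo}.

\section{The rate of the Gaussian approximation}

We write $\|\cdot\|$ for the supremum norm, and first recall the couplings.

\begin{theorem}[Koml\'os, Major and Tusn\'ady \cite{KMT}]\label{tk}
There is an absolute constant $A$ with the following properties. For each $N\ge2$,
a uniform sample of size $N$, with empirical process $\gamma_N$, can be defined
together with a Brownian bridge $B_N$ so that
\begin{equation}\label{kmt1}
\PP\bigl(\|\gamma_N-B_N\|>AN^{-1/2}\log N\bigr)\le N^{-2}.
\end{equation}
The partial sums $S_m$ of independent exponential variables of mean one can be
defined together with a Wiener process $w$ so that
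\begin{equation}\label{kmt2}
\PP\bigl(|S_m-m-w(m)|>A\log m\bigr)\le m^{-2},\qquad m\ge2.
\end{equation}
\end{theorem}

By means of conditional distributions, either member of such a pair can be attached
to a given copy of the other, on an enlarged probability space. This can be done
countably many times.

For each step $k$, let $E^k_1,E^k_2,\dots$ be independent exponential variables of
mean one. The dependence between different steps is arbitrary for now; the usual
choice is one sequence for all steps. Omitting $k=k(N)$ from the notation, put
\[
S_m=\sum_{j\le m}E^k_j,\quad Y_i=S_{ik}-S_{(i-1)k},\quad
\mu_N=\frac{S_{n+1}}{Nk},\quad Z_N=\frac{S_{Nk}-Nk}{(Nk)^{1/2}}.
\]
Let $\gamma_N$ be the empirical process of the uniform sample
$H_k(Y_1),\dots,H_k(Y_N)$, and let $\Lambda_N=\gamma_N\circ H_k$. The vector
$(Y_i/S_{n+1})_{i\le N}$ has the law of $(D^k_{i,n})_{i\le N}$ (see \cite{Pyke}).
Hence, for each $N$, the process
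\begin{equation}\label{beta}
\beta_N^*(x)=\Lambda_N(\mu_Nx)+N^{1/2}\{H_k(\mu_Nx)-H_k(x)\}
\end{equation}
has the law of $\beta_N$. The function $\phi_k(x)=k^{-1/2}xH_k'(x)$ attains its
maximum $K(k)^2$ at $x=k$, where
\[
K(k)=\bigl(k^{k+1/2}e^{-k}/k!\bigr)^{1/2}.
\]
By Stirling's formula, $K(k)\le1$ and $K(k)\to K_0=(2\pi)^{-1/4}$ as $k\to+\infty$.

\begin{definition}[\cite{Lo}]
A $k$-Shorack process is a centered Gaussian process on $[0,+\infty)$ with
covariance $H_k(x\wedge y)-H_k(x)H_k(y)-\phi_k(x)\phi_k(y)$.
\end{definition}

Take any bridges $B_N$ satisfying \eqref{kmt1} and define, as in \cite{ABH},
\begin{equation}\label{W}
W_N^*=B_N\circ H_k+G_N\phi_k,\qquad
G_N=-k^{-1/2}\int_0^{\infty}B_N(H_k(t))\,dt.
\end{equation}
This is a $k$-Shorack process. Indeed, $B_N\circ H_k$ has the covariance of
$t\mapsto\mathbf 1\{Y_1\le t\}-H_k(t)$, whose integral is $k-Y_1$. So $G_N$ has
variance one, and its covariance with $B_N(H_k(x))$ is
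$k^{-1/2}\int_0^x(t-k)H_k'(t)\,dt=-\phi_k(x)$.

\begin{theorem}\label{tmain}
Let $k$ be fixed or tend to infinity, and assume
\begin{equation}\tag{L}
kN^{-\delta}\to0\quad\text{for every }\delta>0.
\end{equation}
Then, almost surely,
\[
\limsup_{N\to+\infty}a_N^{-1}\|\beta_N^*-W_N^*\|=
\begin{cases}K(k)&(k\text{ fixed}),\\ K_0&(k\to+\infty),\end{cases}
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $k(N)$ is non-decreasing, and one exponential sequence serves for all
steps;
\item[(b)] $k(N)$ is not necessarily monotone, and the sequences $(E^k_j)_j$ have
the joint law constructed in the Appendix.
\end{itemize}
\end{theorem}

Theorem 3 of \cite{Lo} asserts, under (L), the existence of versions of $\beta_N$
and of $k$-Shorack processes with this upper limit. Case (b) proves it in full, and
case (a) shows that the usual version will do for fixed or non-decreasing steps.
Both come from one formula, an almost sure counterpart, on the scale $a_N$, of the
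result of \cite{BN}.

\begin{theorem}\label{tformula}
Assume \textup{(L)} and $Z_N=O(\ell_N)$ a.s. Then, whatever the dependence between
the sequences of different steps,
\[
a_N^{-1}\|\beta_N^*-W_N^*\|-K(k)\bigl(|Z_N|/\ell_N\bigr)^{1/2}\longrightarrow0
\quad\text{a.s.}
\]
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{tformula}.}
We pass to the uniform scale. For $0\le u<1$, let
\[
T_N(u)=H_k\bigl(\mu_NH_k^{-1}(u)\bigr),\qquad g_k(u)=\phi_k\bigl(H_k^{-1}(u)\bigr),
\]
and put $R_N=\|\gamma_N\circ T_N-\gamma_N\|$. The first lemma reduces the error to
$R_N$. The next two bound the increments of $\gamma_N$ from above and from below.

\begin{lemma}\label{lred}
If $k\le N^{1/3}$ for large $N$ and $Z_N=O(\ell_N)$ a.s., then almost surely
\begin{gather}
\sup_{0\le u<1}\bigl|N^{1/2}(T_N(u)-u)-Z_Ng_k(u)\bigr|=o(r_N),\label{shift}\\
\|\beta_N^*-W_N^*\|=R_N+o(r_N).\label{red}
\end{gather}
\end{lemma}

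\begin{proof}[Proof of Lemma \ref{lred}]
Let $t_N=2k+8\log N$ and $\eta_N=(k/N)^{1/2}(\log N)^2=o(r_N)$. Markov's inequality
gives $1-H_k(t)\le2^ke^{-t/2}$, which is at most $N^{-4}$ at $t=t_N$. Since
$n+1-Nk<k$, the Borel--Cantelli lemma yields
\begin{equation}\label{rest}
0\le S_{n+1}-S_{Nk}\le t_N\quad\text{for large $N$, a.s.}
\end{equation}
Therefore $\log\mu_N=(Nk)^{-1/2}Z_N+O(N^{-1}\log N)$. With $y=e^sx$, the first two
derivatives of $s\mapsto H_k(e^sx)$ are
\[
k^{1/2}\phi_k(y)\qquad\text{and}\qquad k^{3/2}\phi_k(y)-k(k+1)^{1/2}\phi_{k+1}(y).
\]
The second is at most $2k^{3/2}$ in absolute value. Taylor's formula between $s=0$
and $s=\log\mu_N$ gives \eqref{shift}, with the bound $O(\eta_N)$.

Next, $\int_0^\infty\Lambda_N(t)\,dt=-k^{1/2}Z_N$, so that
\[
|Z_N-G_N|\le k^{-1/2}t_N\|\gamma_N-B_N\|
+\int_{t_N}^\infty|\Lambda_N(t)-B_N(H_k(t))|\,dt.
\]
The last integral has mean at most
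$2\int_{t_N}^\infty(1-H_k(t))^{1/2}dt\le8N^{-2}$. By Markov's inequality and
Borel--Cantelli it is $O(N^{-1/2})$ a.s. With \eqref{kmt1}, this gives
$Z_N-G_N=O(\eta_N)$ a.s. Finally, for $u=H_k(x)$, \eqref{beta} and \eqref{W} give
\begin{multline*}
\beta_N^*(x)-W_N^*(x)=\{\gamma_N(T_N(u))-\gamma_N(u)\}+\{\gamma_N(u)-B_N(u)\}\\
+\{N^{1/2}(T_N(u)-u)-G_Ng_k(u)\}.
\end{multline*}
The last two terms are uniformly $o(r_N)$, and \eqref{red} follows.
\end{proof}

Put $b_N=\ell_NN^{-1/2}$, so that $a_N^2=b_N\log N$, and let
\[
\omega_N(h)=\sup_{|u-v|\le h}|\gamma_N(u)-\gamma_N(v)|.
\]
The argument for part (i) below goes back to Bahadur \cite{Bahadur}. For fixed $k$,
part (ii) is a special case of the theorem of Stute \cite{Stute}. It has a short
proof here because $r_N=o(a_N)$.

\begin{lemma}\label{lup}
Almost surely,
\begin{itemize}
\item[(i)] $\omega_N(N^{-1/2})\le5r_N$ for large $N$;
\item[(ii)] under \textup{(L)}, $\limsup a_N^{-1}\omega_N(cb_N)\le c^{1/2}$ for all
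$c>0$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lup}]
Fix a step $k$. For an interval $I\subset[0,1]$ of length $|I|\le h$, let
$M_j(I)=\#\{i\le j:H_k(Y_i)\in I\}-j|I|$. Bernstein's inequality, in its maximal
form, states that
\begin{equation}\label{bern}
\PP\Bigl(\max_{j\le m}|M_j(I)|\ge t\Bigr)\le2\exp\Bigl(-\frac{t^2}{2mh+2t/3}\Bigr),
\qquad t>0.
\end{equation}

(i) Take $m=N$, $h=2N^{-1/2}$ and $t=4N^{1/2}r_N$. The bound is $N^{-4+o(1)}$, and
at most $N^2$ intervals have both endpoints in $N^{-1}\mathbb Z$. So a.s., for
large $N$, $|M_N(I)|<t$ for all such intervals of length at most $h$. Any interval
of length at most $N^{-1/2}$ lies between two of them (the inner one possibly
empty) whose lengths differ from its own by at most $2/N$. It therefore satisfies
$|M_N(I)|\le t+2$, which proves (i).

(ii) Fix $c>0$ and $\theta>1$. For $p=1,2,\dots$, let $m=[\theta^p]$ and consider
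the block $m/\theta\le N\le m$. Take
\[
h=\theta cb_m,\qquad t=(\theta mh\log m)^{1/2}=\theta(cm)^{1/2}a_m .
\]
The bound in \eqref{bern} is now $m^{-\theta/2+o(1)}$. There are $m^{1/2+o(1)}$
intervals of length at most $h$ with endpoints in $m^{-1/2}\mathbb Z$. By (L),
$k(N)$ takes $m^{o(1)}$ values in the block. The sum of the bounds over these
intervals and steps is $m^{(1-\theta)/2+o(1)}$, which is summable in $p$. So a.s.,
for large $p$, $|M_N(I)|<t$ for all these intervals and all $N$ in the block.

If $|u-v|\le cb_N$, round $u$ and $v$ down to $m^{-1/2}\mathbb Z$. Each moves by at
most $N^{-1/2}$, and their new distance is at most
$\theta^{1/2}cb_m+m^{-1/2}\le h$ for large $p$. By (i),
\[
\omega_N(cb_N)\le N^{-1/2}t+10r_N\le\bigl(\theta^{5/4}c^{1/2}+o(1)\bigr)a_N.
\]
Let $\theta\downarrow1$ along a sequence. This proves (ii) for all rational $c$,
and then for all $c$ by monotonicity.
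\end{proof}

The next lemma is L\'evy's argument for the Brownian modulus of continuity.

\begin{lemma}\label{llow}
Let $d>0$, $0<\varepsilon<1$, and let $J_N\subset[0,1]$ be non-random closed
intervals of length $\varepsilon$. Almost surely, for large $N$, $J_N$ contains an
interval of length $db_N$ over which the increment of $\gamma_N$ is at least
$\{(1-\varepsilon)d^{1/2}-o(1)\}a_N$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{llow}]
Put $h=db_N$, and place $[\varepsilon/h]=N^{1/2+o(1)}$ adjacent intervals of length
$h$ in $J_N$. The increments of a Wiener process $w$ over them are independent.
Each exceeds $(1-\varepsilon)(h\log N)^{1/2}=(1-\varepsilon)d^{1/2}a_N$ with
probability $N^{-(1-\varepsilon)^2/2+o(1)}$. The probability that none does is
thus at most $\exp(-N^{\varepsilon/2})$ for large $N$. Now $B_N$ has the law of
$u\mapsto w(u)-uw(1)$, and $\sum_N\PP(|w(1)|>\log N)<+\infty$. So a.s., for large
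$N$, one of the corresponding increments of $B_N$ exceeds
$(1-\varepsilon)d^{1/2}a_N-h\log N$. Both $h\log N$ and $\|\gamma_N-B_N\|$ are
$o(a_N)$ a.s.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{tformula}, concluded.}
The derivative
\[
g_k'(u)=k^{-1/2}\bigl(k-H_k^{-1}(u)\bigr)
\]
is decreasing, so $g_k$ is concave. (This is an instance of a known property of
log-concave laws \cite{Bobkov}, applied to $\log Y_1$.) Also $g_k\ge0$, and its
maximum $K(k)^2$ is attained at $H_k(k)$. Hence, for $0<\varepsilon<1$,
\begin{equation}\label{conc}
1-\varepsilon\le g_k/K(k)^2\le1\quad\text{on}\quad
J_N=(1-\varepsilon)H_k(k)+[0,\varepsilon].
\end{equation}

Fix an outcome for which $c_N=K(k)^2|Z_N|/\ell_N$ is bounded and the conclusions of
the three lemmas hold, the third for these $J_N$ and all rational $d,\varepsilon$.
Consider a subsequence along which $c_N$ has a limit $c$ and $Z_N=\sigma|Z_N|$ with
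a constant sign $\sigma=\pm1$. Every subsequence contains one of this kind. By
\eqref{red}, it is therefore enough to show that $R_N/a_N\to c^{1/2}$ along it. By
\eqref{shift}, uniformly in $u$,
\begin{equation}\label{shift2}
T_N(u)-u=\bigl\{\sigma c\,g_k(u)/K(k)^2+o(1)\bigr\}b_N.
\end{equation}
Thus $R_N\le\omega_N((c+o(1))b_N)$, and Lemma \ref{lup} gives
$\limsup R_N/a_N\le c^{1/2}$.

For the lower bound, take rationals $\varepsilon\in(0,1)$ and $d>0$ with
$|d-c|<\varepsilon$, and consider the interval given by Lemma \ref{llow}. Let $u$
be its left endpoint if $\sigma=1$ and its right endpoint if $\sigma=-1$. The other
endpoint is $v=u+\sigma db_N$. By \eqref{conc} and \eqref{shift2},
$|T_N(u)-v|\le(c+2)\varepsilon b_N$ for large $N$. Hence
\[
R_N\ge|\gamma_N(v)-\gamma_N(u)|-\omega_N\bigl((c+2)\varepsilon b_N\bigr),
\]
and Lemmas \ref{lup} and \ref{llow} give
\[
\liminf R_N/a_N\ge(1-\varepsilon)d^{1/2}-\bigl((c+2)\varepsilon\bigr)^{1/2}.
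\]
The right side tends to $c^{1/2}$ as $\varepsilon\to0$. \qed

\begin{proof}[Proof of Theorem \ref{tmain}]
In both cases, the law of the iterated logarithm holds in the form
\begin{equation}\label{lil}
\limsup_{N\to+\infty}|Z_N|/\ell_N=1\quad\text{a.s.}
\end{equation}
For fixed $k$ this is the Hartman--Wintner theorem for the $Y_i$. Moving steps are
treated in the Appendix. Insert \eqref{lil} in Theorem \ref{tformula}, and recall
that $K(k)\to K_0$ when $k\to+\infty$.
\end{proof}

\begin{remark}
One may prefer to index the processes by all sample sizes $n$, with $k=k(n)$ fixed
or tending to infinity and satisfying (L). Then one exponential sequence suffices,
without monotonicity. Indeed, only $N^{o(1)}$ pairs $(n,k)$ share a value of $N$,
so all the Borel--Cantelli series above still converge. Moreover
$Z_N=(S_{n+1}-n-1)/(n+1)^{1/2}+o(1)$ by \eqref{rest}, so that \eqref{lil} is again
the Hartman--Wintner theorem.
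\end{remark}

\section{The original spacings}

Theorem 4 of \cite{Lo} concerns the processes $\beta_N$ of a single uniform
sequence. It bounds the upper limit of $a_N^{-1}\|\beta_N-W_N\|$ by $K(k)$ or
$K_0$, for suitable $k$-Shorack processes $W_N$, when $k=o(N^{1/4-\delta})$ for
some $\delta>0$. Since $r_N=o(a_N)$, it is contained in the following statement.

\begin{theorem}\label{torig}
Let $k\le N^{1/3}$ for large $N$. On an enlargement of the space of
$U_1,U_2,\dots$, there are $k$-Shorack processes $W_N$ with
$\|\beta_N-W_N\|=O(r_N)$ a.s.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{torig}]
Let $V$ be uniform on $(0,1)$ and independent of the $U_i$. For each $N$, the
variables
\[
H_{n+1}^{-1}(V)\,(U_{j,n}-U_{j-1,n}),\qquad 1\le j\le n+1,
\]
are independent exponentials of mean one, being uniform spacings multiplied by an
independent gamma total. Use them in place of $E^k_1,\dots,E^k_{n+1}$. Then
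$\beta_N^*=\beta_N$, and we define $W_N$ by \eqref{W}. Lemma \ref{lred}, statement
\eqref{rest} and Lemma \ref{lup}(i) remain valid, since their probability estimates
involve one value of $N$ at a time.

Here $S_{n+1}=H_{n+1}^{-1}(V)$, and Chebyshev's inequality gives
\[
|S_{n+1}-n-1|^2\le(n+1)/\min(V,1-V).
\]
With \eqref{rest}, this shows that $Z_N=O(1)$ a.s. By \eqref{shift},
$\sup_u|T_N(u)-u|=O(N^{-1/2})$. As $\omega_N$ is subadditive, Lemma \ref{lup}(i)
gives $R_N=O(r_N)$, and \eqref{red} finishes the proof.
\end{proof}

\begin{conclusion}
The factor $(2\log\log N)^{1/4}$ in Theorem \ref{tmain} comes only from the
fluctuations of $Z_N$, and it depends on how the representations for different $N$
are linked. The theorem gives the exact rate of the constructions it names. It is
not a lower bound for all couplings.
\end{conclusion}

\section*{Appendix. Proof of statement (\ref{lil})}

\noindent\textbf{Case (a).} Attach to the exponential sequence a Wiener process $w$
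satisfying \eqref{kmt2}. Then $Z_N=w(Nk)/(Nk)^{1/2}+o(1)$ a.s. Since
$\log\log(Nk)\sim\log\log N$, the law of the iterated logarithm for $w$ gives
$\limsup|Z_N|/\ell_N\le1$. Now fix an integer $q\ge2$ and let $m_p=q^pk(q^p)$. By
monotonicity, $m_p\ge qm_{p-1}$. The variables
\[
X_p=\{w(m_p)-w(m_{p-1})\}/(m_p-m_{p-1})^{1/2}
\]
are independent and standard normal, so $\limsup X_p/(2\log p)^{1/2}=1$ a.s. Also
$\ell_{q^p}\sim(2\log p)^{1/2}$. Bounding $w(m_{p-1})$ by the upper estimate just
obtained, we get $\limsup Z_N/\ell_N\ge(1-1/q)^{1/2}-q^{-1/2}$. Let $q\to+\infty$.
\qed

\medskip
\noindent\textbf{Case (b).} Start from one Wiener process $w$. For each $k$, the
process $t\mapsto k^{1/2}w(t/k)$ is again a Wiener process. Attach to it a sequence
$(E^k_j)_j$ satisfying \eqref{kmt2}. Taking $m=Nk$ there and using Borel--Cantelli,
we find $Z_N=w(N)/N^{1/2}+o(1)$ a.s., for any sequence $k(N)$. So \eqref{lil} is the
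law of the iterated logarithm for the Gaussian random walk $w(N)$. \qed

\begin{remark}
Monotonicity cannot simply be dropped in case (a). Let $m_j=[\exp\exp j^{1/2}]$, and
put $k(N)=\lceil m_{j+2}/N\rceil$ for $m_j\le N<m_{j+1}$. Then $k\to+\infty$ and (L)
holds. In this range of $N$ we have $m_{j+2}\le Nk\le2m_{j+2}$ and
$\ell_N^2\sim2j^{1/2}$. The reflection principle and Borel--Cantelli give
$\sup_{t\le2m_{j+2}}|w(t)|\le3(m_{j+2}\log j)^{1/2}$ for large $j$, a.s. Hence, with
one exponential sequence, $Z_N=o(\ell_N)$, and Theorem \ref{tformula} shows that
$\|\beta_N^*-W_N^*\|=o(a_N)$ a.s.
\end{remark}

\end{document}
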